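\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,times}

\theoremstyle{definition}
\newtheorem{df}{Definition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{col}{Corollary}[section]
\numberwithin{equation}{section}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{On Lookahead and the Learning Quota in\\ Backtracking Real-time Heuristic Search}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A backtracking real-time search agent may raise its heuristic by a total of $T$, its learning quota, without retreating. Bulitko and Bulitko announced that solution cost can be exponential in $T$. Their framework limits neither how far the agent looks nor how it comes by its heuristic values. We ask how the worst case depends on the lookahead depth $k$, and answer for admissible, unweighted search on undirected unit-cost graphs with a consistent initial heuristic. If the agent may learn anything that follows from what it has seen, then for each fixed optimal cost $d\ge 2k+2$ the worst-case solution cost is of order $(2-\frac1{k+1})^{T/2}$. This rate is attained on a path. For $k\ge2$ it is also attained, on graphs of unbounded degree, by an agent that updates only its current state and never exceeds the ``max of mins'' value. With Korf's mini-min value in its place, the base is at most $2-\frac1k$. If updates on backward moves are limited to an integer $\lambda\ge3$, the base is exactly $2-\max\{\frac1{k+1},\frac2\lambda\}$. The limit $\lambda=2$ makes the cost linear in $T$ without any pruning of cycles.

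\smallskip\noindent{\bf Keywords:} real-time heuristic search, backtracking, lookahead.
\end{abstract}

\section{Introduction}

This paper concerns \emph{agent-centered real-time heuristic search}, in which an agent inspects a bounded neighborhood of its current state, revises its heuristic, and moves~\cite{Korf}. A typical application is a game character that must start walking before a complete route is known. Its designer sets two parameters. The \emph{lookahead depth} $k$ says how far the agent sees. The \emph{learning quota} $T$ says how much it may learn before it has to start retracing its steps~\cite{SLZ,BL}. We would like to know what the two together guarantee about the route it finds.

Bulitko and Bulitko~\cite{BB} gave an axiomatic framework for search with a quota and announced that the worst-case solution cost is exponential in $T$. Lookahead does not enter their bounds. Indeed, their axioms allow an agent to raise a heuristic value to the true distance to the goal, whether or not it has seen anything that justifies this. In an appendix they separately study how large an update the agent's observations do justify. We put the two together: \emph{how fast can solution cost grow with $T$ when the agent sees $k$ moves ahead and learns only what it can justify?}

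Our contribution is the exact growth rate. We consider undirected unit-cost graphs, consistent initial heuristics, and admissible search without heuristic weights. We call an agent \emph{sound} if it learns only what it can justify; its memory and computing time are otherwise unrestricted. The table gives the base $\beta$ for which the worst-case cost grows as $\beta^{T/2}$.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l}
\hline
Agents with lookahead $k$ & Base $\beta$\\
\hline
sound & exactly $2-\frac1{k+1}$\\
updates bounded by ``max of mins'', $k\ge2$ & exactly $2-\frac1{k+1}$\\
updates bounded by mini-min, $k\ge2$ & at most $2-\frac1k$\\
sound, zero initial heuristic, $k\ge2$ & exactly $2-\frac2{k+2}$\\
sound, backward updates at most $\lambda\in\{3,4,\dots\}$ & exactly $2-\max\{\frac1{k+1},\frac2\lambda\}$\\
backward updates at most $2$ (includes SLA*T) & cost is linear in $T$\\
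\hline
\end{tabular}
\end{center}

Thus each additional ply weakens the guarantee for sound agents by a factor exponential in $T$. As in~\cite{BB}, these are worst cases over a class of algorithms. The agents in our lower bounds are built for the purpose.

Section~\ref{sec:informal} explains the mechanism informally. Sections~\ref{sec:notation} and~\ref{sec:framework} define the problem and the agents, and Section~\ref{sec:analysis} proves the bounds. Section~\ref{sec:related} discusses earlier work, and we close with limitations and open questions. The appendix justifies our definition of soundness. No proof relies on a result from another paper.

\section{Backtracking and Lookahead in Real-time Heuristic Search}\label{sec:informal}

LRTA*~\cite{Korf} raises the heuristic of its current state to the best estimate offered by a neighbor and moves to that neighbor. SLA*~\cite{SZ} keeps its route on a stack and pops the stack whenever it learns. SLA*T~\cite{SLZ} acts as LRTA* while its total learning stays within $T$ and as SLA* afterwards. LRTS~\cite{BL} combines a quota with deeper lookahead.

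Learning on a backward move does not count against the quota. This matters when a state occurs on the stack twice. Raising its value while popping the upper copy also raises the lower copy, so the agent later returns to the lower copy with a larger value than it left. It can use the surplus to walk further, or to push a copy of the next entry down and repeat the process. Creating the first duplicate costs two units of quota. The rest of the chain is free.

Two things limit the chain. Suppose the stack leads straight away from the goal and ends at distance $L$ from it, where the heuristic is $0$. The agent pays two units and pops $m$ entries, after which it can walk out to some distance $L'$. Its heuristic is at most $L-m$ by admissibility, so $L'\le2(L-m)$. Also, each pop lets it see only $k$ moves beyond what it could reach before. A consistent heuristic changes by at most $k$ over those moves, which gives $L'\le L+2km$. The two limits meet at
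\[
L'=\Bigl(2-\frac1{k+1}\Bigr)L .
\]
This calculation only suggests the answer. In a general graph the agent can explore a dead end completely, learn a great deal from a single observation, or store up stack entries to pop later. Our upper bound shows that none of this improves the rate.

\section{Definitions and Notation}\label{sec:notation}

\begin{df}
A \emph{search problem} consists of a connected undirected graph on a set $S$ of states, a non-empty set $S_g\subset S$ of goals, a start state $s_0\notin S_g$, and an initial heuristic $h_0:S\to\{0,1,2,\dots\}$. The graph may be infinite, but its degrees are finite and each edge costs $1$. The function $h_0$ vanishes on $S_g$ and is \emph{consistent}: $|h_0(x)-h_0(y)|\le\dist(x,y)$.
\end{df}

Let $h^*(x)=\dist(x,S_g)$ and $d=h^*(s_0)$. A heuristic $h$ is \emph{admissible} if $h\le h^*$. We also use
\[
\rho(x)=d+\dist(s_0,x),\qquad \psi(x)=\rho(x)+h_0(x),\qquad \beta(\kappa)=2-\frac2{\kappa+2}.
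\]
Note that $h^*\le\rho\le\psi$, and that $\psi-d$ is the evaluation function of A*.

\begin{df}
A \emph{stack} is a sequence of \emph{entries}, each holding a state. Different entries may hold the same state. A function of states applied to an entry refers to the state it holds. For an entry $e$, let $g(e)$ be the sum of the distances between consecutive entries from the bottom of the stack up to $e$. The \emph{cost} of a stack is the value of $g$ at its top.
\end{df}

\section{A Framework of Search with Bounded Lookahead}\label{sec:framework}

\subsection{Search Framework}

\begin{df}\label{def:run}
A \emph{run with lookahead $k$} is a sequence of stacks $\sigma_t$ and admissible heuristics $h_t$, $0\le t\le N$, with $\sigma_0=[s_0]$ and $h_{t+1}\ge h_t$. The \emph{current state} $x_t$ is the state on top of $\sigma_t$, and it is a goal exactly when $t=N$. Cycle $t$, which leads from time $t$ to time $t+1$, is one of the following:
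\begin{itemize}
\item a \emph{forward move} pushes a state $y$ with $1\le\dist(x_t,y)\le k$ and
\begin{equation}\label{eq:forward}
h_{t+1}(x_t)\ge\dist(x_t,y)+h_{t+1}(y);
\end{equation}
\item a \emph{backward move} pops one entry, and requires $|\sigma_t|\ge2$ and $h_{t+1}(x_t)>h_t(x_t)$;
\item a \emph{stay} leaves the stack unchanged.
\end{itemize}
The \emph{charge} of the cycle is the sum of $h_{t+1}(x)-h_t(x)$ over the distinct states $x$ of $\sigma_t$. The state $x_t$ is left out of this sum if the move is backward or $|\sigma_t|=1$. Let $u_t$ be the total charge up to time $t$. The run has \emph{quota} $T$ if $u_N\le T$. Its \emph{solution cost} is the cost of $\sigma_N$.
\end{df}

This is the framework of~\cite{BB} with both weights $\theta$ and $\gamma$ equal to $1$, up to two differences in accounting. There, learning at $s_0$ is always exempt, and learning at a state that is just being pushed is charged. Since $h(s_0)$ rises by at most $d$ in total, a run with quota $T$ in that accounting has quota $T+d$ in ours. The runs in our lower bounds have the same charge in both. For fixed $d$ the growth rates in $T$ are therefore the same in both. The dependence on $d$ in our upper bounds refers to Definition~\ref{def:run}.

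\subsection{Conditions}

Let $V_t=\{x_0,\dots,x_t\}$ be the set of visited states. The states that the lookahead has not yet expanded form the set
\[
Z_t=\{z\in S\mid\dist(z,V_t)\ge k\}.
\]

\begin{df}[\bf Soundness]
A run is \emph{sound} if $h_{t+1}\le\bar h_t$ for all $t<N$, where
\[
\bar h_t(x)=\min_{z\in Z_t\cup S_g}\bigl(\dist(x,z)+h_0(z)\bigr).
\]
\end{df}

Each $\bar h_t$ is consistent, and $h_0\le\bar h_t\le\bar h_{t+1}\le h^*$. In particular $h_t\le\bar h_t$ in a sound run. The appendix shows that soundness is forced on any algorithm that learns about the problem only through its lookahead and is admissible on every problem.

\begin{df}[\bf Clipping]
A run is \emph{$\lambda$-clipped} if $h_{t+1}(x_t)\le h_t(x_t)+\lambda$ on every backward move. Every run is $\infty$-clipped.
\end{df}

\subsection{Examples}

\begin{example}[\bf Max of mins]\label{ex:maxmin}
A \emph{separating set} for $x$ is a set $J$ of states at distances $1,\dots,k$ from $x$ that meets every path from $x$ to a goal or to a state at distance $k$ from $x$. In a \emph{max-of-mins run}, cycle $t$ changes only $h(x_t)$, and any new value is at most
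\[
\max_J\ \min_{y\in J}\bigl(\dist(x_t,y)+h_t(y)\bigr).
\]
This is the rule of~\cite{BB}, restricted to sets that the agent can recognize as separating. The earlier versions in $\gamma$-Trap and LRTS~\cite{B04,BL} use only the \emph{frontiers} $\{y\mid\dist(x_t,y)=i\}$, $1\le i\le k$.

Such runs are sound, by induction on $t$. Let $z$ attain $\bar h_t(x_t)$. A shortest path from $x_t$ to $z$ meets any separating set at some state $y$, and
$\dist(x_t,y)+h_t(y)\le\dist(x_t,y)+\bar h_t(y)\le\bar h_t(x_t)$.
\end{example}

\begin{example}[\bf Mini-min]\label{ex:minimin}
A \emph{mini-min run}~\cite{Korf} is defined in the same way with a single set $J$, consisting of the states at distance $k$ and any closer goals. For $k=1$ the two rules coincide, and the runs of SLA*T are of this kind.

A mini-min run is $2k$-clipped. Indeed, the inequality $h(x)\le h(y)+k$ for all pairs at distance exactly $k$ holds initially and is preserved by each update. If $y$ is at distance $k$ from $x_t$, the new value is thus at most $k+h_t(y)\le2k+h_t(x_t)$. If there is no such $y$, then a goal is closer than $k$ and the new value is less than $k$.
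\end{example}

\section{Theoretical Analysis}\label{sec:analysis}

Throughout, $C$ denotes an absolute constant. Our main result is the following.

\begin{theorem}[\bf Exact growth rate]\label{th:main}
Let $k\ge1$ and $d\ge2k+2$ be integers, let $\lambda\in\{3,4,\dots\}\cup\{\infty\}$ and $T\ge0$, and put
\[
\beta=2-\max\Bigl\{\frac1{k+1},\frac2\lambda\Bigr\}.
\]
Over all search problems with optimal cost $d$, the largest solution cost of a sound $\lambda$-clipped run with lookahead $k$ and quota $T$ lies between $d\beta^{\lfloor T/2\rfloor}$ and $Cd\beta^{T/2}$.
\end{theorem}

Here $\beta=\beta(\kappa)$ for $\kappa=\min\{2k,\lambda-2\}$. The upper bound follows from Theorems~\ref{th:upper} and~\ref{th:clip}, and the lower bound from Theorem~\ref{th:path}.

\subsection{Epochs and Phases}

\begin{df}
Epoch $0$ starts at time $t_0=0$. The entries on the stack at the start of an epoch are \emph{old}. During the epoch, the \emph{base} is the highest old entry still on the stack. The base and the entries above it are \emph{active}. Epoch $j$ ends at the first time $t_{j+1}>t_j$ at which two active entries hold the same state or the run is over. Unless the run is over, epoch $j+1$ starts at that same time. We number the epochs $0,\dots,n$ and put $c_j=u_{t_{j+1}}$.

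\emph{Phase $m$} of an epoch consists of the times in it at which exactly $m$ old entries have been popped. A phase has a fixed base $b$, which is on top at its first time $\tau$. The \emph{height} of the phase is $H=h_\tau(b)$, except that $H=d$ if $b$ is the bottom entry. In both cases $H\le\rho(b)$.
\end{df}

Define the \emph{net value} of an entry by $f_t(e)=g(e)+h_t(e)-u_t$.

\begin{lemma}\label{lem:phase}
At each time $t$ of a phase, every active entry $e$ satisfies
\begin{equation}\label{eq:net}
f_t(e)\le g(b)+H-u_\tau .
\end{equation}
In particular,
\begin{equation}\label{eq:descent}
\dist(b,x_t)+h_0(x_t)\le H+u_t-u_\tau .
\end{equation}
Moreover, every epoch except possibly the last is charged at least $2$.
\end{lemma}

\begin{proof}
Consider a cycle from $t$ to $t+1$ within the phase. At time $t$ the active entries hold distinct states. So any increase at an active entry that remains on the stack is charged, unless that entry is alone on the stack. Together with~\eqref{eq:forward}, this gives two facts.
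\begin{enumerate}
\item[(i)] The net value of an active entry does not grow, unless the entry is alone on the stack.
\item[(ii)] When an entry is pushed, its net value is at most that of the entry below it.
\end{enumerate}
The net value of the bottom entry is at most $d-u_\tau$ throughout the phase, by admissibility. Induction on $t$ now gives~\eqref{eq:net}. Applying it to the top entry gives~\eqref{eq:descent}.

Suppose the epoch ends at time $t$ because the top entry $e'$ duplicates an active entry $e$. Let $t'$ be the time at which the entry directly above $e$ appeared. Both times lie in the last phase, and between them no entry is alone on the stack. By (i) and (ii), $f_t(e')\le f_{t'}(e)$. Since $h_t(e')=h_t(e)\ge h_{t'}(e)$, we get $u_t-u_{t'}\ge g(e')-g(e)$. The right side is at least $2$ because consecutive entries hold different states.
\end{proof}

\begin{lemma}\label{lem:sum}
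Let $\frac43\le\beta\le2$ and $D\ge1$. If $A_{-1}\le D$ and $A_j\le\beta A_{j-1}+D+4c_j$ for $0\le j\le n$, then $A_n+T\le CD\beta^{T/2}$.
\end{lemma}

\begin{proof}
Unrolling the recurrence gives $A_n\le8D\beta^n+4\sum_jc_j\beta^{n-j}$. By Lemma~\ref{lem:phase}, we have $n\le T/2$ and $n-j\le1+(T-c_j)/2$, and each interval $[2i,2i+2)$ contains at most two of the $c_j$. Hence
\[
\sum_jc_j\beta^{n-j}\le2\beta^{T/2}\sum_jc_j\beta^{-c_j/2}\le4\beta^{T/2}\sum_{i\ge0}(2i+2)(3/4)^i .
\]
The last series converges, and $T\beta^{-T/2}$ is bounded by an absolute constant.
\end{proof}

\subsection{Exponential Solution Cost}

\begin{theorem}[\bf Upper bound for sound search]\label{th:upper}
Let $\kappa\ge2$ be such that
\begin{equation}\label{eq:kappa}
\psi(z)\le\psi(x)+\kappa\quad\text{whenever }\dist(x,z)\le k .
\end{equation}
Then every sound run with lookahead $k$ and quota $T$ has solution cost at most $C(d+\kappa)\beta(\kappa)^{T/2}$. One can always take $\kappa=2k$. If $h_0=0$ and $k\ge2$, one can take $\kappa=k$.
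\end{theorem}

\begin{proof}
The two values of $\kappa$ satisfy~\eqref{eq:kappa} because $\rho$ and $h_0$ each change by at most $1$ along an edge. Put $\beta=\beta(\kappa)$ and $\alpha=2/\kappa\le1$. Then
\begin{equation}\label{eq:beta}
2-\beta+\alpha=\alpha\beta,\qquad(2-\beta)\kappa<2,\qquad\beta^2>2 .
\end{equation}
We measure the explored region by
\[
\Psi_t=\max\Bigl\{2d,\ \max_{x\in V_t}\psi(x)\Bigr\},
\]
so that $\Psi_0=2d$. Write $\Psi^j=\Psi_{t_j}$ and $Z^j=Z_{t_j}$. Let $\Psi(p)$ be the value of $\Psi$ at the last time of phase $p$.

\medskip\noindent\emph{Step 1: the progress made in one phase.}
For a phase with first time $\tau$, base $b$ and height $H$, we claim that
\begin{equation}\label{eq:frontier}
H+\rho(z)-\dist(b,z)\le\Psi_\tau+\kappa\qquad\text{for all }z\in Z_\tau .
\end{equation}
If $b$ is the bottom entry, the left side equals $2d$. Otherwise let $w$ be the first state of $Z_\tau$ on a shortest path from $b$ to $z$. Soundness gives $H\le\dist(b,w)+h_0(w)$. Also $\rho(z)\le\rho(w)+\dist(w,z)$, so the left side is at most $\psi(w)$. As $w$ is at distance exactly $k$ from $V_\tau$, the claim follows from~\eqref{eq:kappa}.

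Consequently $\psi(x_t)\le\Psi_\tau+\kappa+u_t-u_\tau$ throughout the phase. For $x_t\in Z_\tau$ this follows from~\eqref{eq:descent} and~\eqref{eq:frontier}, and otherwise from~\eqref{eq:kappa}. Popping a base visits no new state. Summing over the phases of epoch $j$, we find that its phase $p$ with number $m$ satisfies
\begin{equation}\label{eq:A}
\Psi(p)\le\Psi^j+(m+1)\kappa+c_j .
\end{equation}

\medskip\noindent\emph{Step 2: the reach of a phase.}
Put
\[
\varphi_j(x)=\max_{z\in Z^j}\bigl(\rho(z)-\dist(x,z)\bigr)\le\rho(x),
\]
with $\varphi_j=-\infty$ if $Z^j$ is empty. This function discounts a state by the detour needed to get from it to unexplored territory. The \emph{reach} of a phase $p$ of epoch $j$ with base $b$ is
\[
r(p)=\rho(b)+\varphi_j(b).
\]
Every state $z$ visited during $p$ satisfies
\begin{equation}\label{eq:B}
\psi(z)\le\max\{\Psi^j+\kappa,\ r(p)+c_j\}.
\end{equation}
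If $z\notin Z^j$, the first bound holds by~\eqref{eq:kappa}. If $z\in Z^j$, then~\eqref{eq:descent} gives $\psi(z)\le\rho(z)-\dist(b,z)+H+c_j\le r(p)+c_j$.

\medskip\noindent\emph{Step 3: the invariant.}
Let $A_{-1}=2d$ and $A_j=\beta A_{j-1}+2\kappa+4c_j$. We show by induction on $j$ that every phase $p$ of epoch $j$ satisfies
\begin{equation}\label{eq:inv}
\Psi(p)\le A_j\qquad\text{and}\qquad r(p)+\alpha\Psi(p)\le(1+\alpha)A_j .
\end{equation}
Epoch $0$ has a single phase, whose base is the bottom entry. Its reach is at most $2d$, so~\eqref{eq:inv} follows from~\eqref{eq:A}.

Let $j\ge1$ and $B=\beta A_{j-1}+2\kappa+3c_j=A_j-c_j$. Let $p$ be phase $m$ of epoch $j$, with base $b$.

\emph{Case 1: the state of $b$ is not in $Z^{j-1}$.} Then $\rho(b)\le\Psi^{j-1}+\kappa\le A_{j-2}+\kappa$. Since $2A_{j-2}\le\beta^2A_{j-2}\le\beta A_{j-1}$, we obtain
\begin{equation}\label{eq:case1}
r(p)\le2\rho(b)\le B .
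\end{equation}

\emph{Case 2: the state of $b$ is in $Z^{j-1}$.} Then $b$ was pushed during epoch $j-1$. Let $p'$ be the last phase of that epoch, with base $b'$ and height $H'$. At time $t_j$ the entry $b$ lies above $b'$ and has $m$ entries above it. Applying~\eqref{eq:net} for $p'$ to the top entry gives
\begin{equation}\label{eq:budget}
\dist(b',b)+m\le H'+c_j .
\end{equation}
We use this twice. First, $\rho(b)-\dist(b',b)\le\varphi_{j-1}(b')$ and $H'\le\rho(b')$, so
\[
\rho(b)\le r(p')+c_j-m .
\]
Second, every $z\in Z^j$ was unexpanded when $p'$ began. By the triangle inequality, \eqref{eq:budget}, and~\eqref{eq:frontier} for $p'$,
\[
\rho(z)-\dist(b,z)\le\rho(z)-\dist(b',z)+H'+c_j-m\le\Psi^j+\kappa+c_j-m .
\]
Hence $\varphi_j(b)\le\Psi^j+\kappa+c_j-m$. Because $\varphi_j\le\rho$, we have $r(p)\le\beta\rho(b)+(2-\beta)\varphi_j(b)$. Substitute the two estimates and add $\alpha$ times~\eqref{eq:A}. The terms in $m$ cancel, since $\alpha\kappa=2$. Using~\eqref{eq:beta}, $\Psi^j=\Psi(p')$ and the induction hypothesis, we get
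\begin{align}
r(p)+\alpha\Psi(p)&\le\beta r(p')+(2-\beta+\alpha)\Psi^j+(2-\beta)\kappa+2+(2+\alpha)c_j\nonumber\\
&\le\beta\bigl(r(p')+\alpha\Psi(p')\bigr)+4+3c_j\ \le\ (1+\alpha)B .\label{eq:case2}
\end{align}

In both cases $\min\{r(p),\Psi(p)\}\le B$, and this holds for every phase of the epoch. If $\Psi(p)\le\Psi^j+\kappa$, then $\Psi(p)\le A_{j-1}+\kappa\le A_j$. Otherwise $\Psi(p)=\psi(z)$ for a state $z$ visited in a phase $q$ of epoch $j$ no later than $p$. Then $\Psi(q)=\Psi(p)$, and~\eqref{eq:B} gives $\Psi(q)\le r(q)+c_j$. Therefore
\[
\Psi(p)\le\min\{r(q),\Psi(q)\}+c_j\le A_j .
\]
This proves the first half of~\eqref{eq:inv}. The second half follows from the first and~\eqref{eq:case1} in Case~1, and from~\eqref{eq:case2} in Case~2.

\medskip\noindent\emph{Step 4: the cost.}
The last phase of epoch $j$ has an old base $b$ and height at most $\rho(b)\le A_j$. By~\eqref{eq:net}, the cost of the stack grows over the epoch by at most $A_j$ plus the charge of the epoch. As $\beta\ge\frac32$, the solution cost is at most $T+\sum_{j=0}^nA_j\le T+3A_n$. Lemma~\ref{lem:sum} with $D=2d+2\kappa$ completes the proof.
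\end{proof}

The bound is attained on a path with a goal at each end.

\begin{theorem}[\bf Matching example]\label{th:path}
Let $k\ge1$, $1\le\kappa\le2k$, $d\ge\kappa+2$ and $n\ge0$ be integers. There is a search problem on a path, with optimal cost $d$, and a sound run on it with lookahead $k$, quota $2n$ and solution cost at least $d\beta(\kappa)^n$. Each cycle changes only the value of the current state, by at most $\kappa+2$. If $\kappa=k\ge2$, the initial heuristic can be taken to be zero.
\end{theorem}

\begin{proof}
Put $\beta=\beta(\kappa)$, $L_0=2d$, and
\[
m_j=\Bigl\lfloor\frac{L_j-2}{\kappa+2}\Bigr\rfloor,\qquad L_{j+1}=L_j+2+\kappa m_j .
\]
Then $L_{j+1}\le2(L_j-m_j)$ and $L_{j+1}\ge\beta L_j-\kappa$. Since $(\beta-1)d\ge\kappa$, we have $L_{j+1}-d\ge\beta(L_j-d)$, and so $L_n-d\ge d\beta^n$.

The states are $0,1,\dots,L_n$, the goals are $0$ and $L_n$, and $s_0=d$. Let $h_0(y)$ be the distance from $y$ to $\{0,L_0,\dots,L_n\}$. For $y\ge d$, the function $\psi(y)=y+h_0(y)$ is non-decreasing. On $[L_j,L_{j+1}]$ it equals $\min\{2y-L_j,L_{j+1}\}$. If $R$ is the rightmost visited state, then
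\begin{equation}\label{eq:ceiling}
\bar h_t(y)=\min\bigl\{y,\ \psi(\min\{R+k,L_n\})-y\bigr\}\qquad(d\le y\le R),
\end{equation}
because $h_0=h^*$ to the left of $d$. We construct a run that ends with the stack $[d,d+1,\dots,L_n]$.

Suppose $y$ is on top and a neighbor $y'$ has $h(y')\le h(y)-1$. To \emph{step to} $y'$, the agent repeatedly pushes $y'$, adds $1$ to its value and pops it, until $h(y')=h(y)-1$. It then pushes $y'$ once more. This is free of charge, and it is sound because $\bar h_t$ is consistent.

The agent first steps from $d$ to $L_0$. It then plays $n$ rounds. Write $L,L',m$ for $L_j,L_{j+1},m_j$. Round $j$ starts with the stack $[d,\dots,L]$, with $h(y)\le L-y$ on $[d,L]$, and with $h=h_0$ beyond $L$. The agent raises $h(L)$ from $0$ to $2$, which~\eqref{eq:ceiling} allows. This is the only charge of the round.

For $i=0,\dots,m$, put $x=L-i$ and $\Lambda=L+2+i\kappa$. We show that the agent can reach the following configuration:
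\begin{itemize}
\item the stack is $[d,\dots,x]$ and $h(x)=\Lambda-x$;
\item $h(y)\le L-y$ for $d\le y<x$;
\item $h(y)\le\max\{h_0(y),\Lambda-y\}$ for $y>x$.
\end{itemize}
For $i=0$ it has just done so. Suppose it has done so for some $i<m$. Then $\Lambda+\kappa\le L'\le2(x-1)$, and in particular $x-1>d$. Let $v$ be the largest state with $\psi(v)\le\Lambda$, namely $v=\lfloor(\Lambda+L)/2\rfloor<L'$. We have
\begin{equation}\label{eq:gain}
\psi(\min\{v+k,L_n\})\ge\Lambda+\kappa .
\end{equation}
This is clear if $v+k\ge L'$. Otherwise the left side is $2v+2k-L$. That is at least $\Lambda+2k-1$, and it equals $\Lambda+2k$ when $\kappa=2k$, since $\Lambda-L$ is then even. The agent proceeds as follows.
\begin{enumerate}
\item It steps from $x$ to $v$, which is possible because $h(y)\le\Lambda-y$ on the way. By~\eqref{eq:ceiling} and~\eqref{eq:gain}, from now on $\bar h_t(y)\ge\Lambda+\kappa-y$ for $x-1\le y\le v$. This makes all the updates below sound.
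\item It pops $v,v-1,\dots,x+1$, adding $1$ to each value.
\item It steps to $x-1$, which is possible because $h(x-1)\le L-x+1\le\Lambda-x-1$. It adds $\kappa+2$ to the value of this copy and pops it. Now $h(x-1)=\Lambda+\kappa-(x-1)$.
\item It adds $1$ to $h(x)$ and pops $x$.
\end{enumerate}
This is the configuration for $i+1$. When $i=m$ we have $\Lambda=L'$, and the agent steps from $L-m$ to $L'$. This establishes the starting conditions of the next round. After $n$ rounds the agent is at the goal $L_n$, with charge $2n$ and solution cost $L_n-d$.

Now let $h_0=0$ and $\kappa=k\ge2$. We add a preliminary stage, free of charge. For $i=1,\dots,d-1$, the agent raises $h(d)$ to $i$. Then, on each side in turn, it takes $i$ steps away from $d$ and pops back, adding $1$ to each value. Throughout iteration $i$ we have $\bar h_t(d)\ge\min\{d,i-1+k\}\ge i+1$, so the resulting values $i+1-|y-d|$ are sound. Finally the agent raises $h(d)$ to $d$, which is sound by the same estimate. It has now visited every non-goal state to the left of $d$, so~\eqref{eq:ceiling} holds with $\psi(y)=y$. The rest of the run is as before, except that $v=\Lambda$, which makes~\eqref{eq:gain} immediate.
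\end{proof}

This agent needs only a few counters and a constant number of arithmetic operations per cycle, so it is real-time. Its final stack contains no repeated state, so removing cycles after the run does not help.

The agent does remember how far it has been, and it uses this to justify updates far from the frontier. For $k\ge2$ the same rate can be reached with purely local updates.

\begin{theorem}[\bf Matching example for max of mins]\label{th:local}
Let $k\ge2$ and $n\ge0$, and let $d\ge9k^2$ be a multiple of $2k$. There is a search problem with optimal cost $d$ and a max-of-mins run on it with lookahead $k$, quota $2n$ and solution cost at least $d(2-\frac1{k+1})^n$. For $k\ge3$, every update is justified by a frontier.
\end{theorem}

\begin{proof}
Let $\beta=2-\frac1{k+1}$. Let $\ell=1$ if $k=2$, and $\ell=2$ otherwise. Put $P_0=H_0=d$ and $L_0=2d$. For $j\ge1$, let $m_j$ be the largest multiple of $2k$ with $(2k+2)m_j\le L_{j-1}$, and put
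\[
P_j=L_{j-1}-m_j,\qquad H_j=m_j+2k(m_j-\ell),\qquad L_j=P_j+H_j .
\]
All these numbers are multiples of $2k$. By induction $m_j\ge2k$ and $L_j>L_{j-1}$. Also $3m_j\le H_j\le(2k+1)m_j\le P_j$. From $L_{j-1}<(2k+2)(m_j+2k)$ we get $m_{j+1}<2m_j+2k\le H_j$, and clearly $m_1<H_0$. Thus $0<P_0<\dots<P_n<L_n$. Finally,
\[
L_j\ge\beta L_{j-1}-4k(k+1)\ge\beta L_{j-1}-(\beta-1)d,
\]
because $d\ge4(k+1)^2$. Hence $L_n-d\ge d\beta^n$.

\medskip\noindent\emph{The problem.}
Take the path $0,\dots,L_n$ with goals at both ends and $s_0=d$. On it, let $h_0$ be the distance to $\{0,P_0,\dots,P_n,L_n\}$. For each $j\ge1$, add a clique of $m_j-\ell+1$ new states. If $\ell=1$, join them all to $P_j$. If $\ell=2$, join them all to one new neighbor of $P_j$. Set $h_0=0$ on the new states. This heuristic is consistent.

\medskip\noindent\emph{Raising the path.}
Call the multiples of $k$ on the path \emph{posts}. As $\ell<k$, the depth-$k$ frontier of a non-goal post $y$ is the separating set $\{y-k,y+k\}$. Initially the values of consecutive posts differ by exactly $k$. With a post $y$ on top, the procedure $\textsc{Raise}(y)$ does the following.
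\begin{quote}
For each post $y'=y\pm k$ with $h(y')=h(y)-k$, push $y'$ and call $\textsc{Raise}(y')$. Then add $2k$ to $h(y)$ and pop, or stay if the entry is alone on the stack.
\end{quote}
This is SLA* on the posts. When a post is updated, both neighboring posts are higher than it by $k$. So the update is justified by the frontier, and afterwards consecutive posts again differ by exactly $k$. If $h(y)<h^*(y)$, the recursion never reaches a goal. Nothing is charged. If $h(y)=H$ beforehand, the posts raised are those $z$ with $h(z)=H-|z-y|$, and every other post exceeds this value by at least $2k$. The effect on the posts is therefore
\begin{equation}\label{eq:raise}
h(z)\leftarrow\max\{h(z),\ H+2k-|z-y|\}.
\end{equation}

The agent starts by calling $\textsc{Raise}(P_0)$ until $h(P_0)=H_0$. Suppose inductively that its stack consists of the posts from $d$ to $P_{j-1}$, and that on the posts
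\[
h(z)=\max\Bigl\{h_0(z),\ \max_{i<j}\bigl(H_i-|z-P_i|\bigr)\Bigr\}.
\]
Then $h(z)=L_{j-1}-z$ on the posts from $P_{j-1}$ to $P_j$. The agent walks along them and arrives at $P=P_j$, where $h(P)=m_j$.

\medskip\noindent\emph{Using the clique.}
Let $M=m_j-\ell\ge2$, and name the clique states $q_0,\dots,q_M$. For each of them $\{P\}$ is a separating set, and for $\ell=2$ it is the depth-$2$ frontier. So each may be raised to any value up to $h(P)+\ell$. The agent proceeds as follows.
\begin{enumerate}
\item For $i=1,\dots,M$, it pushes $q_i$, raises it to $i$ and pops it.
\item It pushes $q_M,q_{M-1},\dots,q_0$.
\item It raises $h(q_0)$ to $2$, at a charge of $2$. It pushes a copy of $q_1$, raises it to $h(P)+\ell$ and pops it. It adds $1$ to $h(q_0)$ and pops $q_0$.
\item For $i=1,\dots,M$ in turn, it finds $q_i$ on top with value $h(P)+\ell$. It pushes a copy of $P$ and calls $\textsc{Raise}(P)$. If $i<M$, it then pushes a copy of $q_{i+1}$, whose value is still $i+1$, raises it to the new value of $h(P)+\ell$ and pops it. It adds $1$ to $h(q_i)$ and pops $q_i$.
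\end{enumerate}
Every push satisfies~\eqref{eq:forward}. Each call is made with $h(P)<H_j\le\min\{P_j,L_n-P_j\}=h^*(P)$. At the end $P$ is on top with $h(P)=m_j+2kM=H_j$, and by~\eqref{eq:raise} the induction continues. After the last clique, the agent walks along the posts from $P_n$ to $L_n$. The total charge is $2n$ and the solution cost is $L_n-d$.
\end{proof}

\begin{col}[\bf Non-unit edge costs]
Allow integer edge costs from $1$ to $W$, and count lookahead depth in edges. A sound run then has solution cost at most $C(d+kW)(2-\frac1{kW+1})^{T/2}$. For $k\ge2$ this base is attained by max-of-mins runs.
\end{col}

\begin{proof}
The proof of Theorem~\ref{th:upper} uses unit costs in two ways. It needs every move to cost at least $1$, which remains true. It also applies~\eqref{eq:kappa} to states at most $k$ edges apart, which is now valid with $\kappa=2kW$. For the lower bound, repeat the construction of Theorem~\ref{th:local} with path edges of cost $W$ and all other edges of cost $1$. Keep $\ell$ as it is, and write $kW$ for $k$ in all positions and heuristic values and in the conditions on $d$. Consecutive posts are still $k$ edges apart, so the same separating sets justify the updates.
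\end{proof}

\subsection{Clipped Updates and Linear Solution Cost}

The next bound uses neither soundness nor the consistency of $h_0$.

\begin{theorem}[\bf Upper bound for clipped search]\label{th:clip}
A $2$-clipped run with quota $T$ has solution cost at most $d+T$. For $3\le\lambda<\infty$, a $\lambda$-clipped run with quota $T$ has solution cost at most $Cd(2-2/\lambda)^{T/2}$.
\end{theorem}

\begin{proof}
Let $\kappa=\lambda-2\ge0$. Let $F_t$ be the maximum of $d$ and the net values of the top entries at times $0,\dots,t$. The cost of $\sigma_t$ is at most $F_t+u_t$.

We claim that $f_{t+1}(e)\le F_t+\kappa$ for every entry $e$ of $\sigma_{t+1}$. The bottom entry has net value at most $d$. A newly pushed entry has net value at most that of the entry below it. Any other net value can grow only when a top entry $e'$ holding the same state is popped. In that case $g(e)\le g(e')-2$, so
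\[
f_{t+1}(e)\le f_t(e')-2+\lambda\le F_t+\kappa .
\]
The claim follows by induction. In particular $F_{t+1}\le F_t+\kappa$. For $\kappa=0$ this gives $F_N=d$, which proves the first statement.

Let $\kappa\ge1$, and let $X$ and $X'$ be the values of $F$ at the start and the end of epoch $j$. By~\eqref{eq:net}, $F$ is constant within each phase. Suppose $X'>X$, and let the last increase occur at the start of phase $m\ge1$, with base $b$. Then $X'\le X+\kappa m$. The stack had cost at most $X+c_j$ when the epoch began, so $g(b)\le X+c_j-m$. Since $h^*(b)\le g(b)+d$, we also have $X'\le2(X-m)+2c_j+d$. Averaging the two bounds with weights $2$ and $\kappa$ eliminates $m$ and gives
\[
X'\le\beta(\kappa)X+d+2c_j .
\]
This also holds when $X'=X$. Lemma~\ref{lem:sum} completes the proof, as $\beta(\kappa)=2-2/\lambda\ge\frac43$.
\end{proof}

Combining the theorem with Example~\ref{ex:minimin} gives the following.

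\begin{col}[\bf Mini-min]\label{cor:minimin}
A mini-min run with lookahead $k\ge2$ and quota $T$ has solution cost at most $Cd(2-1/k)^{T/2}$. With $k=1$ the cost is at most $d+T$. In particular, on the search problems of Section~\ref{sec:notation}, SLA*T finds a solution of cost at most $d+T$ even if cycles are never removed from its stack.
\end{col}

At any depth $k\ge2$, the worst case for max of mins thus exceeds the worst case for mini-min by a factor exponential in $T$. At depth one, local updates give linear cost, whereas an agent that uses all it has seen can reach the rate $(3/2)^{T/2}$.

\section{Related Work on Solution Cost Analysis}\label{sec:related}

The closest work is that of Bulitko and Bulitko~\cite{BB}. We take from it the stack framework, the quota accounting, the definition of solution cost and the max of mins over separating sets. It states, without proofs, an upper bound that grows as $2^{T/(\Delta\varepsilon)}$, where $\varepsilon$ is the cost unit and $\Delta$ is an unspecified integer. It also states that some run has cost $9\cdot2^{m+1}-5$ with $T=12m$, and gives linear bounds for acyclic and for piecewise backtracking search. Its setting is wider than ours, as it allows directed graphs, inconsistent heuristics and weights. Our ceiling $\bar h_t$ plays the role of the strengthened max-of-min condition in its appendix.

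Bulitko and Lee~\cite{BL} proved a bound of $d+T$ for SLA*T. According to~\cite{BB}, that bound needs cycles to be pruned after every move. Corollary~\ref{cor:minimin} shows that pruning is unnecessary in our setting, and Theorem~\ref{th:clip} gives a constant-time substitute for it at any depth. Sigmundarson and Bj\"ornsson~\cite{SB} examined backtracking and loop elimination experimentally.

Other analyses count moves. Koenig and Simmons~\cite{KS} gave worst-case bounds in the number of states. Sturtevant and Bulitko~\cite{StB} proved lower bounds on state revisits, using the fact that local updates of a consistent heuristic are small, as we do in Example~\ref{ex:minimin}. Balancing path cost against total learning, as our net values do, is standard in this literature. The function $\bar h_t$ is the Dijkstra-style update of LSS-LRTA*~\cite{KSun}, applied to all states expanded so far. The argument in the appendix follows the adversary method of Dechter and Pearl~\cite{DP}.

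Deeper lookahead is known to produce worse decisions in small examples~\cite{BLGL} and in pathfinding experiments~\cite{LB}. Our results are of a different kind, since they concern the guarantee for a whole class. The class of sound agents grows with $k$, so its guarantee cannot improve. We determine exactly how fast it deteriorates.

\section{Future Work}

The agents in our lower bounds postpone learning and choose when to spend their quota. We do not claim that LRTS or any other published algorithm behaves this badly. Two rates are left open. For mini-min with $k\ge2$ we have only an upper bound, and we do not know whether the cost can be exponential at all. For max of mins our example uses large cliques, and the rate on graphs of bounded degree may be smaller. Heuristic weights, inconsistent initial heuristics and directed graphs lie outside Theorem~\ref{th:upper}.

\section{Conclusions}

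On undirected unit-cost graphs with a consistent initial heuristic, the worst-case solution cost of sound, unweighted search with lookahead $k$ grows as $(2-\frac1{k+1})^{T/2}$. The base comes from a balance between admissibility and the speed at which backtracking lets the agent extend what it has seen. Exponential cost already occurs on a path with a lookahead of one. Limiting each backward update to two units removes it at every depth.

\appendix

\section{Criterion of Soundness}

By time $t$ the agent has expanded the states outside $Z_t$. For each of them it has observed whether it is a goal, what its neighbors are, and the values of $h_0$ on it and on them. Call another search problem \emph{compatible} if it yields the same observations.

\begin{theorem}[\bf Largest justified heuristic]
For every observed state $x$, the value $\bar h_t(x)$ is the minimum of $h^*(x)$ over all compatible problems.
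\end{theorem}

\begin{proof}
In a compatible problem, follow a shortest path from $x$ to the nearest goal until its first state $z$ that is a goal or is unexpanded. The edges up to $z$ and the value $h_0(z)$ have been observed, and $z\in Z_t\cup S_g$ in the actual problem. The rest of the path has length at least $h_0(z)$. So the whole path has length at least $\bar h_t(x)$.

Conversely, let $z$ attain $\bar h_t(x)$. If $z$ is a goal, the actual problem has $h^*(x)\le\bar h_t(x)$. Otherwise $z$ is unexpanded. If $h_0(z)=0$, declare $z$ a goal. If $h_0(z)>0$, attach to $z$ a new path of length $h_0(z)$ that ends in a new goal, and let $h_0$ decrease by one along each of its edges. The resulting problem has a consistent heuristic, is compatible, and satisfies $h^*(x)\le\bar h_t(x)$.
\end{proof}

Consider an algorithm that sees the problem only through these observations and changes $h$ only at observed states. If it keeps $h$ admissible on every problem, then the theorem shows that all its runs are sound. In the other direction, each run in Theorems~\ref{th:path} and~\ref{th:local} is a run of such an algorithm. The algorithm follows the run while its observations agree with the intended problem, and continues as SLA* if they do not. By the theorem, its heuristic is admissible when it switches, and SLA* preserves admissibility without further charge.

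\begin{thebibliography}{99}

\bibitem{B04} V. Bulitko. Learning for adaptive real-time search. arXiv:cs/0407016, 2004.

\bibitem{BB} V. K. Bulitko and V. Bulitko. On backtracking in real-time heuristic search. arXiv:0912.3228, 2009.

\bibitem{BL} V. Bulitko and G. Lee. Learning in real-time search: A unifying framework. \emph{Journal of Artificial Intelligence Research}, 25:119--157, 2006.

\bibitem{BLGL} V. Bulitko, L. Li, R. Greiner and I. Levner. Lookahead pathologies for single agent search. In \emph{Proceedings of IJCAI}, pages 1531--1533, 2003.

\bibitem{DP} R. Dechter and J. Pearl. Generalized best-first search strategies and the optimality of A*. \emph{Journal of the ACM}, 32(3):505--536, 1985.

\bibitem{KS} S. Koenig and R. G. Simmons. Complexity analysis of real-time reinforcement learning. In \emph{Proceedings of AAAI}, 1993.

\bibitem{KSun} S. Koenig and X. Sun. Comparing real-time and incremental heuristic search for real-time situated agents. \emph{Autonomous Agents and Multi-Agent Systems}, 18(3):313--341, 2009.

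\bibitem{Korf} R. E. Korf. Real-time heuristic search. \emph{Artificial Intelligence}, 42:189--211, 1990.

\bibitem{LB} M. Lu\v{s}trek and V. Bulitko. Lookahead pathology in real-time path-finding. In \emph{AAAI Workshop on Learning for Search}, 2006.

\bibitem{SLZ} L.-Y. Shue, S.-T. Li and R. Zamani. An intelligent heuristic algorithm for project scheduling problems. In \emph{Proceedings of the 32nd Annual Meeting of the Decision Sciences Institute}, 2001.

\bibitem{SZ} L.-Y. Shue and R. Zamani. An admissible heuristic search algorithm. In \emph{Proceedings of the International Symposium on Methodologies for Intelligent Systems}, 1993.

\bibitem{SB} S. Sigmundarson and Y. Bj\"ornsson. Value back-propagation versus backtracking in real-time heuristic search. In \emph{AAAI Workshop on Learning for Search}, 2006.

\bibitem{StB} N. R. Sturtevant and V. Bulitko. Scrubbing during learning in real-time heuristic search. \emph{Journal of Artificial Intelligence Research}, 57:307--343, 2016.

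\end{thebibliography}

\end{document}
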